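\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\spec}{spec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Counting the Zero-sets of Convolution Idempotents when $N$ is a Product of Many Large Distinct Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeros of a nonzero signal $h$ on $\Z_N$ with $h*h=h$ are described by a set of proper divisors of $N$. When $N$ is a prime power, every such set occurs. We show that, for every $N$, the remaining divisors must form a connected graph, two divisors being adjacent when their ratio is a prime power. It follows that if $N$ is a product of $k$ distinct primes, then at most a fraction $e^{-1/2}+o(1)$ of the divisor sets occur, as $k\to\infty$. Our main result is a construction attaining this bound whenever all $k$ primes are at least $e^{k^4}$.
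\end{abstract}

\section{Introduction}

A signal $h:\Z_N\to\mathbb{C}$ is a \emph{convolution idempotent} if $h*h=h$. Equivalently, for some index set $\JJ\subseteq\Z_N$,
\[
h(n)=h_\JJ(n)=\frac1N\sum_{m\in\JJ}e^{2\pi i mn/N}.
\]
We always take $\JJ\neq\emptyset$. Let $\D_N$ be the set of divisors of $N$ other than $N$. By Galois conjugation, whether $h(n)$ vanishes depends only on the greatest common divisor $(n,N)$. The zero-set of $h$ is therefore $\{n:(n,N)\in\D(h)\}$ for a unique $\D(h)\subseteq\D_N$; see \cite[Lemma 1]{SO}.

For prime powers $N$, Siripuram and Osgood \cite{SO} found all idempotents that vanish at least on a given set. They also pointed out the lack of a general converse to the fact just quoted. That converse is our subject.

\begin{quote}
\emph{Converse Zero-set Problem}: Call $\D\subseteq\D_N$ \emph{realizable} if $\D=\D(h)$ for some nonzero idempotent $h$. Which divisor sets are realizable, and how many are there?
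\end{quote}

Write $\rho(N)$ for the fraction of the subsets of $\D_N$ that are realizable. Two examples set the scene.
\begin{enumerate}
\item If $N=p^M$, any product of distinct cyclotomic polynomials among $\Phi_p,\dots,\Phi_{p^M}$ has coefficients $0$ and $1$ and degree less than $N$. Taking $\JJ$ to be its set of exponents shows that $\rho(p^M)=1$.
\item If $N=6$, the set $\D=\{2,3\}$ is not realizable. This was found in \cite{SO} by exhaustive search.
\end{enumerate}

In Section \ref{sec:structure} we explain the second example by a connectivity condition valid for every $N$. For a product of $k$ distinct primes the condition gives $\rho(N)\le e^{-1/2}+o(1)$ as $k\to\infty$, so the converse fails for a positive fraction of all divisor sets. In Section \ref{sec:main} we show that the bound is sharp: if all $k$ primes are at least $e^{k^4}$, then
\[
\rho(N)=e^{-1/2}+o(1),\qquad e^{-1/2}=0.6065\ldots,
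\]
and connectivity decides realizability for all but a fraction $o(1)$ of the divisor sets.

\section{Motivation and Earlier Work}

The applications in \cite{SO} are multicoset sampling, tiling, and unitary submatrices of the Fourier matrix. In each of them an index set matters only through its size and the set $\D(h_\JJ)$, so one would like to know which divisor sets are available. The realizable sets also correspond to the possible values of $\gcd(F(x),x^N-1)$, where
\[
F(x)=\sum_{m\in\JJ}x^m
\]
is the mask polynomial, and hence to the possible kernels of nonzero circulant matrices with entries $0$ and $1$.

Earlier work mostly prescribes some zeros and allows others. One prescribed divisor gives a vanishing sum of roots of unity, for which see de Bruijn \cite{dB} and Lam and Leung \cite{LL}. Idempotents whose length is a product of two primes are studied in \cite{RSO}. Kiss, {\L}aba, Marshall and Somlai \cite{KLMS} bound the size of a set with several prescribed cyclotomic divisors, and construct sets with unexpected divisors. In our problem about half of the cyclotomic factors of $x^N-1$ must divide $F$, and none of the others may. We know of no earlier asymptotic count of realizable sets beyond prime powers.

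\section{Connectivity of the Divisors outside a Zero-set}\label{sec:structure}

\subsection{A necessary condition}

Join two divisors of $N$ when the larger is the smaller times a prime power. Let $G(\D)$ be the graph induced on the divisors of $N$ that are not in $\D$; these include $N$. The same adjacency is used by Habiro \cite{H} in his study of cyclotomic completions. We need the classical fact that if $s/s'$ is not an integer power of a prime, then $\Phi_s$ and $\Phi_{s'}$ generate the unit ideal of $\Z[x]$ \cite[Lemma 4.1]{H}.

\begin{theorem}\label{thm:connected}
For every $N$, if $\D\subseteq\D_N$ is realizable then $G(\D)$ is connected.
\end{theorem}

\begin{IEEEproof}
Let $\D=\D(h_\JJ)$. The vertices of $G(\D)$ are the $d\mid N$ for which $\Phi_{N/d}$ does not divide $F$. Let $P_1$ be the product of the $\Phi_{N/d}$ over the component containing $N$, and let $P_2$ be the product over all other vertices. Then $uP_1+vP_2=1$ for some $u,v\in\Z[x]$.

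Reduce $vP_2F$ modulo $x^N-1$ to get $F_1=\sum_m c_mx^m$. This agrees with $F$ at the roots of $P_1$, which include $1$, and it vanishes at every other $N$th root of unity. Since the $c_m$ are integers,
\[
\frac1N\sum_{z^N=1}|F_1(z)|^2=\sum_m c_m^2\ \ge\ \sum_m c_m=|\JJ|=\frac1N\sum_{z^N=1}|F(z)|^2 .
\]
Thus $F$ vanishes at every $N$th root of unity that is not a root of $P_1$, and so $P_2=1$.
\end{IEEEproof}

For $N=6$ and $\D=\{2,3\}$, the vertices are $1$ and $6$, which are not adjacent.

\subsection{Squarefree lengths and the cube}

From now on $N=p_1\cdots p_k$ with distinct primes $p_i$. For $W\subseteq[k]=\{1,\dots,k\}$ put $X_W=\prod_{i\in W}X_i$, where $X_i=\Z_{p_i}$, and identify $\Z_N$ with $X_{[k]}$. A function on $X_W$ is also regarded as a function of any larger set of variables. We write $\|\cdot\|$ for the supremum norm, $S+i$ for $S\cup\{i\}$, and $S-i$ for $S\setminus\{i\}$.

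A function is \emph{pure of type $S$} if it depends only on the variables $x_i$, $i\in S$, and sums to zero in each of them. Every $f$ is uniquely a sum $\sum_S f_S$ with $f_S$ pure of type $S$; this is the Hoeffding, or Efron--Stein, decomposition. Put $\spec f=\{S:f_S\ne0\}$. We use the following standard facts freely.
\begin{itemize}
\item Averaging $f$ over the variables outside $R$ gives $\sum_{S\subseteq R}f_S$. By inclusion--exclusion, $\|f_S\|\le2^k\|f\|$.
\item A tensor product of pure functions of disjoint types $S$ and $T$ is pure of type $S\cup T$.
\item Fixing the variables in $H$ turns a pure function of type $S$ into one of type $S\setminus H$.
\end{itemize}

The characters $m\mapsto e^{2\pi imn/N}$ with $(n,N)=\prod_{i\notin S}p_i$ span the pure functions of type $S$. Hence $\D$ is realizable exactly when
\[
\A=\Big\{S\subseteq[k]:\ \prod_{i\notin S}p_i\notin\D\Big\}
\]
equals $\spec f$ for some $f:X_{[k]}\to\{0,1\}$. As $\D$ varies, $\A$ runs over all families containing $\emptyset$. Two sets are \emph{neighbors} if they differ in one element, and $G(\D)$ is the subgraph of the $k$-cube induced on $\A$.

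The next lemma is a standard calculation for random subgraphs of the cube; compare \cite{ES,DFF}.

\begin{lemma}\label{lem:poisson}
The fraction of families $\A\ni\emptyset$ with no isolated member tends to $e^{-1/2}$ as $k\to\infty$.
\end{lemma}

\begin{IEEEproof}
Include each set independently with probability $1/2$, and fix $r$. There are $(1-o(1))2^{rk}$ ordered $r$-tuples of sets at pairwise distance at least $3$, and each consists of isolated members with probability $2^{-r(k+1)}$. There are $O(k^22^{(r-1)k})$ other tuples of distinct sets. Each of these has probability $O(2^{-rk})$, since two sets share at most two neighbors. So the $r$th factorial moment of the number of isolated members tends to $2^{-r}$, and this number is asymptotically Poisson with mean $1/2$. Adding $\emptyset$ to the family changes it with probability $o(1)$.
\end{IEEEproof}

\section{Asymptotic Solution for Products of Large Distinct Primes}\label{sec:main}

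\begin{theorem}\label{thm:main}
There is a sequence $\eta_k\to0$ such that the following hold for every product $N$ of $k$ distinct primes.
\begin{enumerate}
\item[(a)] $\rho(N)\le e^{-1/2}+\eta_k$.
\item[(b)] If every prime factor of $N$ is at least $e^{k^4}$, then $|\rho(N)-e^{-1/2}|\le\eta_k$. In this case, for all but a fraction $\eta_k$ of the sets $\D\subseteq\D_N$, the following are equivalent: $\D$ is realizable; $G(\D)$ is connected; $G(\D)$ has no isolated vertex.
\end{enumerate}
\end{theorem}

We first list some properties of a typical family $\A$. From these we build a rational-valued function with spectrum in $\A$, and then round it to an indicator function without leaving $\A$. Most members of $\A$ enter the spectrum through small perturbations of the rational function. The others, such as those with very few neighbors, are switched on at the end, inside small regions reserved for them.

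\subsection{Regular families}

A \emph{chain} from $S$ to $T\supseteq S$ is a sequence of sets that starts at $S$, adds one element at a time, and ends at $T$. Put $U_j=[k]-j$. A set $S$ is \emph{$j$-good} if $\A$ contains a chain from $S$ to $U_j$.

We call $\A$ \emph{regular} if there are distinct $a,b\in[k]$, a nonempty set $\Lambda\subseteq[k]\setminus\{a,b\}$, a subfamily $\HH\subseteq\A$, and a set $S^\circ$ for each $S\in\HH$, with the following properties. We write $\Lambda^*=\Lambda\cup\{a,b\}$.
\begin{enumerate}
\item[(R1)] The empty set is $a$-good, and $[k]\setminus K\in\A$ whenever $j\in\Lambda$ and $\emptyset\ne K\subseteq\{a,b,j\}$.
\item[(R2)] Each $S\in\A\setminus\HH$ has $|S|<k-3$ and is assigned an index $j=j(S)\notin S$, with $j=b$ if $b\notin S$ and $j\in\Lambda$ if $b\in S$. Either $S$ is $j$-good, or $S-i$ is $j$-good for more than $\sqrt k+1$ elements $i\in S-b$.
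\item[(R3)] For $S\in\HH$, the set $S^\circ$ is $a$-good and $\A$ contains a chain from $S^\circ$ to a neighbor of $S$. Also $|S\cap S^\circ\cap T^\circ|\ge7$ for all $S,T\in\HH$.
\item[(R4)] Let $S\in\HH$, $j\in\Lambda^*$, $S^\circ-j\subseteq T\subseteq U_j$, and $i,i'\in U_j\setminus T$, possibly equal. Then there is a two-element set $E\subseteq S^\circ\setminus\{b,j\}$ such that $T\setminus E\in\A$ and both $(T\setminus E)+i$ and $(T\setminus E)+i'$ are $j$-good.
\end{enumerate}

\begin{proposition}\label{prop:random}
As $k\to\infty$, all but a fraction $o(1)$ of the families $\A\ni\emptyset$ either have an isolated member or are regular.
\end{proposition}

\begin{proposition}\label{prop:build}
If $k$ is sufficiently large, all $p_i\ge e^{k^4}$, and $\A$ is regular, then $\A=\spec f$ for some $f:X_{[k]}\to\{0,1\}$.
\end{proposition}

These imply Theorem \ref{thm:main}. By Theorem \ref{thm:connected}, a realizable family is connected, and a connected family other than $\{\emptyset\}$ has no isolated member. Lemma \ref{lem:poisson} then gives (a). Under the hypothesis of (b), the two propositions show that the unrealizable families with no isolated member form a fraction $o(1)$, uniformly in the primes. This gives (b).

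\subsection{Proof of Proposition \ref{prop:random}}

Include each set in $\A$ independently with probability $1/2$. It suffices to show that with high probability (w.h.p.) $\A$ omits $\emptyset$, has an isolated member, or is regular. We use Harris's inequality, that increasing events are positively correlated, and the following second moment bound in the style of Fill and Pemantle \cite{FP}.

\begin{lemma}\label{lem:chain}
For $S\subseteq T$, the probability that $\A$ contains a chain from $S$ to $T$ is at least $1/12$.
\end{lemma}

\begin{IEEEproof}
We may assume $n=|T\setminus S|\ge1$. Let $Y$ count the chains whose interior members lie in $\A$. Then $c_n=\mathbb{E}Y^2/(\mathbb{E}Y)^2$ is the sum, over $B\subseteq\{1,\dots,n-1\}$, of the probability that two independent uniform chains agree at all levels in $B$. Sorting by the least element of $B$ gives
\[
c_n=1+\sum_{r=1}^{n-1}\binom nr^{-1}c_{n-r}.
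\]
Since $\sum_{r=1}^{n-1}\binom nr^{-1}\le2/3$, induction gives $c_n\le3$. So $\Pr(Y>0)\ge1/3$, and the endpoints cost a further factor $1/4$.
\end{IEEEproof}

\subsubsection{The top of the cube}
W.h.p.\ there are distinct $a,b$ with $U_a,U_b,U_a\cap U_b\in\A$. Take the first such pair. Let $\Lambda$ consist of all $j\notin\{a,b\}$ satisfying the condition on complements in (R1), and put
\[
\Gamma_j=\{i\notin\{a,b,j\}:\ U_i\cap U_j\in\A\}.
\]
W.h.p.\ any two of $\Lambda,\Gamma_1,\dots,\Gamma_k$, equal or not, share at least $k/40$ elements. Indeed, for fixed $a,b$ and a fixed two of these sets, all but at most four indices $i$ meet the requirements involving $i$ independently, each with probability at least $1/32$. Hoeffding's inequality and a union bound apply.

Call a set \emph{high} if its complement has at most two elements or has the form $\{a,b,j\}$. Condition on which high sets lie in $\A$. This fixes $a,b,\Lambda$ and the $\Gamma_j$, and leaves the other sets independent. Note that if $j\in\Lambda^*$ and $E\subseteq\Gamma_j$ has two elements, then no subset of $U_j\setminus E$ is high, and any chain in $\A$ ending at $U_j\setminus E$ extends in $\A$ to $U_j$.

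\subsubsection{The family $\HH$}
Call a set \emph{sparse} if it has at most $2\sqrt k$ neighbors in $\A$. A union bound, made before the conditioning, shows that w.h.p.\ no set of size at least $k-4$ is sparse. A given smaller set is sparse with probability at most $2^{-k+o(k)}$. Two given distinct such sets are both sparse with probability at most $4^{-k+o(k)}$.

If $|K|\ge k/40$, then at most $2^{(1-c)k}$ sets meet $K$ in fewer than $k/100$ elements, for an absolute $c>0$. Also, the number of pairs of sets sharing fewer than $k/100$ elements is at most $3^k\sum_{r\le k/100}\binom kr\le3.2^k$. Call $\Lambda$, the $\Gamma_j$, and the sparse sets the \emph{cores}. By these estimates, w.h.p.\ any two cores, equal or not, share at least $k/100$ elements.

Call a set \emph{heavy} if it contains all but at most $k/1000$ elements of some core, and let $\HH$ consist of the heavy members of $\A$. Two heavy sets share at least $k/125$ elements. In particular a heavy set contains at least $k/125$ elements of each $\Gamma_j$. A set that is not heavy is not sparse, and it omits more than $k/1000$ elements of $\Lambda$ and of each $\Gamma_j$.

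In the next two steps $n=\lfloor k/4000\rfloor$ and $m=10^6$, and the indices range over $1\le\mu\le m$ and $\nu\in\Z_n$.

\subsubsection{Properties (R1) and (R2)}
Fix $j\in\Lambda^*$, a set $S\subseteq U_j$ with $|\Gamma_j\setminus S|>k/1000$, and distinct neighbors $S_1,\dots,S_m\subseteq U_j$ of $S$. Choose $3n$ distinct elements $\alpha_\nu,\beta_\nu,\gamma_\nu$ of $\Gamma_j$ outside all the $S_\mu$. Let $W$ be the set of all $\alpha_\nu$ and $\beta_\nu$. The pairs $E_{\mu\nu}=\{\alpha_\nu,\beta_{\nu+\mu}\}$ are distinct.

For each $(\mu,\nu)$ consider the event that $\A$ contains chains
\[
\text{from } S_\mu+\gamma_\nu\ \text{ to }\ (S_\mu+\gamma_\nu)\cup(W\setminus E_{\mu\nu}),\quad\text{and from there to }\ U_j\setminus E_{\mu\nu}.
\]
It has probability at least $1/144$. A set in the first interval has part $S_\mu+\gamma_\nu$ outside $W$ and is disjoint from $E_{\mu\nu}$. A set in the second meets $W$ in exactly $W\setminus E_{\mu\nu}$. So the $mn$ events involve disjoint collections of sets, and all fail with probability at most $e^{-mn/144}\le e^{-k}$. If one occurs, the corresponding $S_\mu$ is $j$-good provided it lies in $\A$.

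There are at most $k^{m+1}2^k$ choices of $j,S,S_1,\dots,S_m$. Hence w.h.p., for all such $j$ and $S$, fewer than $m$ of the neighbors of $S$ that lie in $\A$ and omit $j$ fail to be $j$-good.

Now let $S\in\A\setminus\HH$. Then $|S|<k-3$, and $\Lambda\not\subseteq S$, so we can choose $j(S)$ as in (R2). For any $j\in\Lambda^*\setminus S$, the set $S$ has at least $2\sqrt k-m$ neighbors that are $j$-good. If one of them contains $S$, then $S$ is $j$-good. Otherwise they all have the form $S-i$. This proves (R2). Taking $S=\emptyset$ and $j=a$ completes (R1).

\subsubsection{Property (R3)}
If $[k]\in\HH$, take $[k]^\circ=U_a$. Now fix $S\ne[k]$ with $|S\cap\Gamma_a|\ge k/125$. Call a neighbor $S'$ of $S$ \emph{eligible} if it has no high proper subset. All but at most two neighbors are eligible. Call $S'$ \emph{rooted} if there is a chain of at most three steps from an $a$-good set to $S'$ whose members, except possibly $S'$, lie in $\A$.

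Fix distinct eligible neighbors $S_1,\dots,S_m$. This time choose the $\alpha_\nu,\beta_\nu$ in $\Gamma_a\cap S\cap S_1\cap\dots\cap S_m$, and define $W$ and $E_{\mu\nu}$ as before. Consider the event that $\A$ contains
\[
S_\mu-\alpha_\nu,\qquad S_\mu\setminus E_{\mu\nu},\qquad\text{and a chain from }(S_\mu\setminus E_{\mu\nu})-a\ \text{ to }\ U_a\setminus E_{\mu\nu}.
\]
It has probability at least $1/48$, and it makes $S_\mu$ rooted. The sets $S_\mu-\alpha_\nu$ are distinct and omit just one element of $W$. The other sets involved meet $W$ in $W\setminus E_{\mu\nu}$. So these events are independent, and as before, w.h.p.\ every such $S$ has fewer than $m$ eligible neighbors that are not rooted. Thus $S$ has a rooted neighbor in $\A$ whenever it has at least $m+2$ neighbors in $\A$.

A set with fewer neighbors in $\A$ is sparse, so we may suppose $|S|<k-4$. All its neighbors are then eligible, and none is high. Apply the same construction to a single neighbor. The $n$ events involve only sets at distance at least two from $S$. Hence the probability that $S$ has at most $m+1$ neighbors in $\A$, and also has some neighbor that is not rooted, is at most
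\[
k^{m+2}2^{-k}\cdot ke^{-n/48}.
\]
The sum over $S$ is $o(1)$.

So w.h.p.\ each non-isolated $S\in\HH$ other than $[k]$ has a rooted neighbor in $\A$. Let $S^\circ$ be the start of the corresponding chain. Since $|S\setminus S^\circ|\le4$, we get $|S\cap S^\circ\cap T^\circ|\ge k/125-8$. This proves (R3) when $\A$ has no isolated member.

\subsubsection{Property (R4)}
Fix $j\in\Lambda^*$, $T\subseteq U_j$, elements $i,i'\in U_j\setminus T$, and a set $L\subseteq T\cap\Gamma_j$ with $|L|\ge k/200$. For a two-element $E\subseteq L$, with probability at least $1/288$ the family $\A$ contains $T\setminus E$ together with chains from $(T\setminus E)+i$ and from $(T\setminus E)+i'$ to $U_j\setminus E$. Every set involved meets $L$ in $L\setminus E$, so these events are independent. They all fail with probability at most $e^{-c'k^2}$, for an absolute $c'>0$. There are at most $k^33^k$ choices of $j,T,L,i,i'$, so w.h.p.\ a suitable $E$ exists for all of them. Taking $L=S^\circ\cap\Gamma_j$ gives (R4). This completes the proof of Proposition \ref{prop:random}.

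\subsection{Packets and admissible functions}

We turn to Proposition \ref{prop:build}, and assume its hypotheses from here on. Put $\varepsilon=k^{-k^2}$. A number or function is \emph{negligible} if its norm is at most $2^{O(k^2)}\varepsilon$, with an absolute implied constant.

Choose distinct auxiliary primes $\ell_1,\dots,\ell_{2k+1}$ in $[4k,k^2]$, and set
\[
Q=\prod_{\sigma}\ell_\sigma^{\,k^2+k}=e^{O(k^3\log k)}.
\]
Partition each $X_i$ into \emph{packets}. A packet of \emph{kind} $\sigma\ge1$ has $Q/\ell_\sigma^{\,k^2+k}$ elements, and a packet of kind $0$ has $2Q$ elements. We require at least $Q^2$ packets of each kind. This is possible because the sizes for $\sigma\ge1$ have greatest common divisor $1$: choose their multiplicities in $[Q^2,Q^2+2Q)$ so that the total is congruent to $p_i$ modulo $2Q$, and fill the rest with kind $0$.

A \emph{cell} of $X_W$ is a product of packets, and a \emph{step function} is a real function constant on cells. The prime $\ell_\sigma$ is \emph{free} for a cell if no factor of the cell has kind $\sigma$. For a cell $\pi$, let $q(\pi)$ be the product of $\ell_\sigma^{\,k^2}$ over its free primes. A step function is \emph{admissible on $X_W$} if its value on each cell $\pi$ of $X_W$ lies in $q(\pi)^{-1}\Z$.

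Admissibility depends on $W$, so we record how it behaves.
\begin{itemize}
\item The admissible functions on $X_W$ form a group containing the integer-valued step functions.
\item The sum of an admissible function over any one variable is integer-valued, because $q(\pi)$ divides the size of every factor of $\pi$.
\item Admissibility is preserved by fixing variables in packets of kind $0$. It is also preserved by tensoring with an integer-valued step function of new variables that is supported on products of packets of kind $0$.
\end{itemize}

\begin{lemma}\label{lem:approx}
Let $R=R_0\subset\dots\subset R_r=W$ be a chain, and let $v$ be a step function that is pure of type $R$. There is an admissible $g$ on $X_W$ with $\spec g\subseteq\{R_0,\dots,R_r\}$ and $\|g-v\|\le\varepsilon$. If $r\ge1$ and $R_1=R+i$, we can arrange that $p_ig_R$ is integer-valued, and that $g_R=v$ if $p_iv$ is integer-valued.
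\end{lemma}

\begin{IEEEproof}
In each $X_i$, order the packets of each kind and take the differences of the indicators of consecutive packets. For each kind $\sigma$ also choose a union $A_\sigma$ of packets of that kind with $2Q$ elements, and take the functions $1_{A_\sigma}-1_{A_{\sigma+1}}$. Together these form a basis for the step functions on $X_i$ with sum zero. Each basis function has values in $\{0,\pm1\}$ and involves at most two kinds, and each point lies in at most four supports. Expand $v$ in tensor products of basis functions.

Put $\varepsilon_0=4^k(4k)^{-k^2}$. We obtain the error bound $(r+1)\varepsilon_0\le\varepsilon$ by induction on $r$.

Suppose $r=0$. Each tensor product involves at most $2k$ kinds, so some $\ell_\sigma$ is free for every cell in its support. Round its coefficient to a multiple of $\ell_\sigma^{-k^2}$. The result is admissible and pure, with error at most $\varepsilon_0$.

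Suppose $r\ge1$. Rounding the coefficients to multiples of $1/p_i$ gives an integer-valued step function $u$, pure of type $R$, with $\|u/p_i-v\|\le4^k/p_i\le\varepsilon_0$. If $p_iv$ is integer-valued, take $u=p_iv$ instead. The packet sizes have greatest common divisor $1$, so there is an integer-valued step function $\kappa$ on $X_i$ with sum $1$. Then $u\otimes\kappa=u/p_i+v'$, where $v'$ is pure of type $R_1$. Approximate $v'$ by $g'$ using the induction hypothesis, and put $g=u\otimes\kappa-g'$.
\end{IEEEproof}

\subsection{Reserved regions}

For each $S\in\A$ and $i\in[k]$, reserve two packets $P_{S,i},P'_{S,i}\subseteq X_i$ of kind $0$. For each $j\in\Lambda$, reserve two more packets of kind $0$ in $X_b$; let $Y_j$ be their union and $\zeta_j$ the difference of their indicators. All reserved packets are distinct. For $H\subseteq[k]$ put
\[
\lambda_{S,H}=\bigotimes_{i\in H}\big(1_{P_{S,i}}-1_{P'_{S,i}}\big),
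\]
which is pure of type $H$. For $S\in\HH$ define the \emph{hole}
\[
Z_S=\{x:\ x_i\in P_{S,i}\text{ for all }i\in S^\circ\}.
\]
By (R3) the holes are pairwise disjoint. Let $\Theta$ be the set of points having some coordinate in a packet reserved for a member of $\HH$. It contains the holes.

For $j\in\{a,b\}$ put $V_j=U_j$, and for $j\in\Lambda$ put $V_j=U_j-b$. Let
\[
\A_j=\{T\subseteq V_j:\ T\cup(U_j\setminus V_j)\in\A\},
\]
and let $Z^j_S$ be the projection of $Z_S$ to $X_{V_j}$. When $j$ is fixed, we call $T\subseteq V_j$ \emph{good} if $\A_j$ contains a chain from $T$ to $V_j$. This means that $T\cup(U_j\setminus V_j)$ is $j$-good.

An \emph{anchor} for $S\in\HH$ is a subset of $S^\circ\cap V_j$ that omits at most two of its elements. By (R3), anchors $H,H'$ for distinct $S,T\in\HH$ intersect, so $\lambda_{S,H}$ and $\lambda_{T,H'}$ have disjoint supports. In particular $\lambda_{S,H}$ equals $1$ on $Z^j_S$ and $0$ on $Z^j_T$. Property (R4) gives the following.
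\begin{quote}
$(\ast)$ If $R\subseteq V_j\setminus S^\circ$ and $i,i'\in V_j\setminus(S^\circ\cup R)$, then for some anchor $H$ for $S$, the family $\A_j$ contains a chain from $H\cup R$ to $V_j$ that adds $i$ first, and one that adds $i'$ first.
\end{quote}

The next lemma lets us correct small errors on the holes exactly.

\begin{lemma}\label{lem:clear}
Fix $j\in\Lambda^*$. For each $S\in\HH$ let $\psi_S$ be a negligible admissible function on $X_{V_j\setminus S^\circ}$. There is a negligible admissible $\Psi$ on $X_{V_j}$ with $\spec\Psi\subseteq\A_j$ and $\Psi=\psi_S$ on $Z^j_S$ for every $S\in\HH$.
\end{lemma}

\begin{IEEEproof}
Fix $S$, and write $C=V_j\setminus S^\circ$ and $\psi=\psi_S$. Every term we construct has a factor $\lambda_{S,H}$ with $H$ an anchor, so it vanishes on the other holes. We may therefore treat each $S$ separately and add the results.

We remove the components of $\psi$ in order of size. Suppose that $R\subsetneq C$ and that all components of size less than $|R|$ vanish. Then $\psi_R$ is the average of $\psi$ over the variables in $C\setminus R$, so $\psi_R\prod_{i\in C\setminus R}p_i$ is integer-valued. By partial fractions,
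\[
\psi_R=\sum_{i\in C\setminus R}v_i,
\]
where each $v_i$ is a scalar multiple of $\psi_R$ and $p_iv_i$ is integer-valued. The $v_i$ may be large.

Fix $i'\in C\setminus R$. For each $i$, take an anchor $H_i$ from $(\ast)$ for the pair $i,i'$. Delete $H_i$ from the members of the two chains, and apply Lemma \ref{lem:approx} to $v_i$ along each. This gives admissible functions $g_i,g'_i$ on $X_{V_j\setminus H_i}$, both within $\varepsilon$ of $v_i$, such that $(g_i)_R=v_i$ and $p_{i'}(g'_i)_R$ is integer-valued.

Put $w=\sum_i(g'_i)_R$. Then $p_{i'}w$ is integer-valued and $\|w-\psi_R\|\le k2^k\varepsilon$. Apply Lemma \ref{lem:approx} to $w$ along the chain used for $g_{i'}$, obtaining $g$ with $g_R=w$. Define
\[
\Psi^R=\lambda_{S,H_{i'}}\otimes g+\sum_{i\in C\setminus R}\lambda_{S,H_i}\otimes(g_i-g'_i).
\]
This function is admissible on $X_{V_j}$, its spectrum lies in $\A_j$, and $\|\Psi^R\|\le4^k(\|\psi\|+\varepsilon)$. Its restriction to $Z^j_S$ is admissible on $X_C$. In each chain used, every member after the first contains $R$ and a further element of $C$. Hence the restriction has $R$-component $w+\sum_i v_i-w=\psi_R$, and its other components have types strictly containing $R$.

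Subtract these restrictions from $\psi$ for all $R$ of the current size. This removes the components of that size, and multiplies $\|\psi\|+\varepsilon$ by at most $9^k$. After at most $k$ rounds the remaining $\psi$ is pure of type $C$. It is then the restriction of $\lambda_{S,S^\circ\cap V_j}\otimes\psi$, which is admissible and pure of type $V_j\in\A_j$. The sum of all the terms used is negligible.
\end{IEEEproof}

\subsection{A fractional solution}

\subsubsection{Perturbations}
In each $X_i$ fix a union of packets $B_i$ of density $\theta_i\in[1/3,2/3]$, and put $e_i=1_{B_i}-\theta_i$. Fix $j\in\Lambda+b$. For each nonempty $S\in\A\setminus\HH$ with $j(S)=j$, we define a step function $v_S$ that is pure of type $T=S-b\in\A_j$.

If $T$ is good, put $v_S=k^{-5}\lambda_{S,T}$. Otherwise (R2) gives a set $I\subsetneq T$ of size $\lceil\sqrt k\rceil$ with $T-i$ good for every $i\in I$, and we put
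\[
v_S=\lambda_{S,T\setminus I}\otimes\bigotimes_{i\in I}e_i .
\]
In both cases $\|v_S\|\le k^{-5}$, since $(2/3)^{\sqrt k}\le k^{-5}$ for large $k$.

Each $v_S$ is within $k\varepsilon$ of an admissible function on $X_{V_j}$ with spectrum in $\A_j$. In the first case this is Lemma \ref{lem:approx}. In the second, choose integers $m_i$ with $\sum_{i\in I}m_i\prod_{i'\in I-i}p_{i'}=1$, and set
\[
u_i=m_i\,\lambda_{S,T\setminus I}\otimes\bigotimes_{i'\in I-i}p_{i'}e_{i'}.
\]
Then $u_i$ is integer-valued and pure of type $T-i$, and
\[
v_S=\sum_{i\in I}u_i\otimes1_{B_i}-\sum_{i\in I}\theta_iu_i .
\]
The first sum is an integer-valued step function with spectrum in $\A_j$. Lemma \ref{lem:approx} applies to each term of the second.

Two of the $v_S$ have disjoint supports if their $\lambda$-factors share a variable, and at most one $\lambda$-factor has no variables. Hence $\sum_S|v_S|\le(k+1)k^{-5}$ everywhere.

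Next we cancel the $v_S$ on the holes. For $S'\in\HH$, the restriction $v_{S,S'}$ of $v_S$ to $Z^j_{S'}$ is pure of type $R=T\setminus(S')^\circ$. Choose an anchor $H=H(S,S')$ for $S'$ with $H\cup R$ good. Such an anchor exists by $(\ast)$, unless $R=V_j\setminus(S')^\circ$, in which case $H=(S')^\circ\cap V_j$ serves. The function
\[
w_j=\sum_S v_S-\sum_{S'\in\HH}\sum_S\lambda_{S',H(S,S')}\otimes v_{S,S'}
\]
vanishes on every $Z^j_{S'}$ and equals $\sum_Sv_S$ off $\Theta$. At any point at most one $S'$ contributes, so $\|w_j\|\le2(k+1)k^{-5}$.

Approximate each term of $w_j$ by an admissible function with spectrum in $\A_j$, using Lemma \ref{lem:approx} for the subtracted terms. The sum is negligible on the holes, and Lemma \ref{lem:clear} corrects it to vanish there. Call the result $t_b$ if $j=b$. If $j\in\Lambda$, tensor the result with $\zeta_j$ and call this $t_j$; in that case we also absorb the factor $\zeta_j$ into each $v_S$. Each $v_S$ is now pure of type $S$, and we have shown the following.
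\begin{quote}
For $j\in\Lambda+b$, the function $t_j$ is admissible on $X_{U_j}$, has spectrum in $\A$, vanishes on the holes, and satisfies $\|t_j\|\le k^{-3}$. Off $\Theta$ it differs negligibly from $\sum_{j(S)=j}v_S$. For $j\in\Lambda$ it vanishes unless $x_b\in Y_j$.
\end{quote}

\subsubsection{The background}
For $S\in\HH$, take a chain in $\A$ from $S^\circ$ to $U_a$ and delete $S^\circ$ from its members. Along the resulting chain, Lemma \ref{lem:approx} gives an admissible $c_S$ on $X_{U_a\setminus S^\circ}$ within $\varepsilon$ of the constant $1/2$. Since $\emptyset$ is $a$-good, we can also approximate $1/2$ on $X_{U_a}$ and correct the result by Lemma \ref{lem:clear}. This gives an admissible $g$ on $X_{U_a}$ with spectrum in $\A$, such that $g-1/2$ is negligible and $g=c_S$ on each $Z_S$.

Now split every packet $P$ of kind $0$ into halves $P^+$ and $P^-$. From here on we regard the halves as the packets of kind $0$. Functions that were admissible remain so. For $S\in\HH$ put
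\[
\chi_S=\bigotimes_{i\in S^\circ}\big(1_{P^+_{S,i}}-1_{P^-_{S,i}}\big),\qquad
\xi_S=\bigotimes_{i\in S^\circ}\big(1_{P^+_{S,i}}+1_{P^-_{S,i}}-2\cdot1_{(P'_{S,i})^+}\big).
\]
Both are pure of type $S^\circ$ and vanish on the other holes, and they are congruent modulo $2$. Therefore
\[
t_a=g+\sum_{S\in\HH}\Big(\frac{\chi_S+\xi_S}{2}-\xi_S\otimes c_S\Big)
\]
is admissible on $X_{U_a}$ and has spectrum in $\A$. On $Z_S$ we have $\xi_S=1$, so
\begin{equation}\label{eq:hole}
t_a=\frac{1+\chi_S}{2}\in\{0,1\}\qquad\text{on }Z_S .
\end{equation}
Off the holes every $\chi_S$ vanishes, and $t_a-1/2$ is negligible.

\subsection{Rounding to an indicator function}

We replace each $t_j$, $j\in\Lambda^*$, by an integer-valued function with the same mean on every cell of $X_{U_j}$.

Identify each packet of kind $\sigma$, including $\sigma=0$, with the group
\[
\prod_{\substack{1\le\sigma'\le 2k+1\\ \sigma'\ne\sigma}}\Big(\Z_{\ell_{\sigma'}^{k^2}}\times(\Z_{\ell_{\sigma'}})^k\Big).
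\]
For each prime in this product, a point of the packet thus has one \emph{long digit} and $k$ \emph{short digits}. We form two sorts of digit sums.
\begin{itemize}
\item For $j\in\Lambda+b$ put $W_j=[k]\setminus\{a,b,j\}$. Let $\ell$ be the least prime that is free for the cell of $X_{W_j}$ containing $x$. Let $r_j(x)\in\Z_\ell$ be the sum, over $i\in W_j$, of the $j$th short $\ell$-digit of $x_i$.
\item For $j\in\Lambda^*$ and $x$ in a cell $\pi$ of $X_{U_j}$, add up the long digits of the $x_i$, $i\in U_j$, for each free prime of $\pi$. This gives $s_j(x)\in\Z_{q(\pi)}$.
\end{itemize}
The \emph{label} of $x\in X_{U_j}$ is $(s_j,r_j)$ if $j\in\Lambda$. If $j\in\{a,b\}$, it consists of $s_j$ and all the $r_{j'}$, $j'\in\Lambda+b$. Different entries of a label use different digits. So on each cell the label is a surjective homomorphism, and its entries are independent and uniform.

\begin{lemma}\label{lem:noise}
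Let $j\in\Lambda^*$. Suppose that on each cell of $X_{U_j}$ the function $\phi$ depends only on the label and has mean zero. Then every member of $\spec\phi$ lies in $\A$ and has size at least $k-3$.
\end{lemma}

\begin{IEEEproof}
By linearity we may assume that $\phi$ is a nontrivial character of the label on one cell, and zero elsewhere. If the character involves $s_j$, then $\phi$ sums to zero in every variable of $U_j$, so $\spec\phi=\{U_j\}$. If it involves $r_{j'}$, then $\phi$ sums to zero in every variable of $W_{j'}$, so every member of $\spec\phi$ lies between $W_{j'}$ and $U_j$. Now apply (R1).
\end{IEEEproof}

For $j\in\Lambda+b$ we define $f_j$ on $X_{U_j}$ cell by cell. Put $f_j=0$ where $t_j=0$. On a cell where $t_j$ has a value $t\ne0$, call a label \emph{allowed} if
\[
r_j=\begin{cases}0,&t>0,\\ 1,&t<0,\end{cases}
\]
and if in addition, when $j=b$, we have $r_{j'}\notin\{0,1\}$ for every $j'\in\Lambda$. The auxiliary primes lie in $[4k,k^2]$, so the allowed labels form a fraction at least $1/(2k^2)\ge|t|$ of all labels. By admissibility, $|t|$ times the number of labels is an integer. Choose exactly that many allowed labels. Let $f_j$ be the sign of $t$ at the points with these labels, and $0$ on the rest of the cell.

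Next we define $f_a:X_{U_a}\to\{0,1\}$. The holes are unions of cells of $X_{U_a}$, and on them we put $f_a=t_a$. On any other cell we proceed as follows.
\begin{enumerate}
\item If the cell has $x_b\in Y_j$ for some $j\in\Lambda$, put $f_a=r_j$ wherever $r_j\in\{0,1\}$.
\item At the points not yet assigned, put $f_a=r_b$ wherever $r_b\in\{0,1\}$.
\item So far a fraction at most $1/k$ of the labels has been assigned. Since $t_a$ is admissible and lies in $[1/4,3/4]$ here, we can assign $0$ or $1$ to the other labels so that $f_a$ has mean $t_a$ on the cell.
\end{enumerate}

We claim that $f=\sum_{j\in\Lambda^*}f_j$ takes only the values $0$ and $1$. On the holes $f=t_a$, and \eqref{eq:hole} applies. Elsewhere, suppose first that $f_j(x)\ne0$ for some $j\in\Lambda$. Then $x_b\in Y_j$ and $r_j(x)\in\{0,1\}$. So $f_b$ and the other $f_{j'}$, $j'\in\Lambda$, vanish at $x$, and $f_a(x)=r_j(x)$. Thus $f(x)$ is $0+1$ or $1-1$. If instead $f_b(x)\ne0$, then $f_a(x)=r_b(x)$ and the same conclusion holds. At all other points $f=f_a$.

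By Lemma \ref{lem:noise}, $\spec f\subseteq\A$, and
\begin{equation}\label{eq:low}
f_S=\sum_{j\in\Lambda^*}(t_j)_S\qquad\text{whenever }|S|<k-3 .
\end{equation}

\subsection{Removing the extra zeros}

It remains to make $f_S\neq0$ for every $S\in\A$. We test this with alternating sums over boxes, as in the cuboid criterion for cyclotomic divisibility \cite[Proposition 2.2]{KLMS}.

\subsubsection{Sets outside $\HH$}
Let $S\in\A\setminus\HH$ be nonempty. Apart from a possible scalar $k^{-5}$, the function $v_S$ is a product of one-variable factors. For each $i\in S$ choose points $y_i^+,y_i^-\in X_i$, outside the packets reserved for $\HH$, at which the $i$th factor differs by at least $1$. For a function $\phi$ on $X_{[k]}$ put
\[
\Delta(\phi)=\sum_{y\in\prod_{i\in S}\{y_i^+,y_i^-\}}(-1)^{|\{i:\,y_i=y_i^-\}|}\ \mathbb{E}[\phi(x)\mid x_S=y],
\]
where $x$ is uniform. Then $\Delta(\phi)=\Delta(\phi_S)$, and $|\Delta(v_S)|\ge k^{-5}$.

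The function $\sum_jt_j-1/2-\sum_{S'}v_{S'}$ is negligible off $\Theta$ and has norm at most $1$. In each slice $x_S=y$ above, $\Theta$ occupies a fraction at most $k2^{k+2}Qe^{-k^4}\le\varepsilon$. By \eqref{eq:low}, $\Delta(f)-\Delta(v_S)$ is negligible, so $f_S\neq0$. The same estimate holds after any change of the $0,1$ values of $f$ inside the holes.

\subsubsection{Sets in $\HH$}
Let $S\in\HH$. Choose points $y_i^\pm\in P^\pm_{S,i}$ for all $i\in[k]$, and put
\[
\delta_T=\bigotimes_{i\in T}\big(1_{\{y_i^+\}}-1_{\{y_i^-\}}\big).
\]
Say that $f$ \emph{alternates on $T$} if $f=(1+\delta_T)/2$ on the support of $\delta_T$ in $X_{[k]}$. By \eqref{eq:hole}, $f$ alternates on $S^\circ$.

Suppose that $f$ alternates on $T\supseteq S^\circ$, that $i\notin T$, and that $T,T+i\in\A$. Replace $f$ by $f-\delta_T\otimes1_{\{y_i^-\}}$. The new function has values $0$ and $1$, has spectrum in $\A$, and alternates on $T+i$. It differs from the old one only inside $Z_S$. Repeating this step along the chain in (R3), we make $f$ alternate on a neighbor $S'\in\A$ of $S$.

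If $S=S'+i$, one more step makes $f$ alternate on $S$, and then $\sum_xf(x)\delta_S(x)\ne0$. If $S=S'-i$, consider adding $\delta_S\otimes1_{\{y_i^-\}}$ to $f$. This too keeps the values in $\{0,1\}$ and the spectrum in $\A$, and it alters $f$ only inside $Z_S$. It changes $\sum_xf(x)\delta_S(x)$, so we make this addition exactly when that sum is zero. In either case the sum ends up nonzero, and hence $f_S\ne0$.

By (R3), $S$ meets $T^\circ$ for every other $T\in\HH$, so the support of $\delta_S$ is disjoint from $Z_T$. The changes made for $T$ therefore do not affect the sum for $S$, and we can treat the members of $\HH$ one after another.

Finally, $f$ is nonnegative and not identically zero, so $f_\emptyset\ne0$. Thus $\spec f=\A$. This proves Proposition \ref{prop:build}, and with it Theorem \ref{thm:main}.

\subsection{Additional comments}

For each fixed $k$, the hypothesis of Theorem \ref{thm:main}(b) holds for almost all products of $k$ distinct primes. By Landau's theorem the number of these up to $x$ is asymptotic to $x(\log\log x)^{k-1}/((k-1)!\log x)$, so those divisible by any given prime form a fraction tending to zero.

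Some exceptional divisor sets are unavoidable in (b). The family $\{\emptyset,\{1\},\{2\}\}$ is connected but not realizable, since a sum of two nonconstant functions of different variables takes at least three values. Theorem \ref{thm:main} is thus an asymptotic converse, not a criterion for every $\D$.

The general plan, of solving the divisibility conditions first and arranging the values $0$ and $1$ afterwards, is borrowed from design theory; see, for example, \cite{K}. Our use of it needs large primes, for the packets and for Lemma \ref{lem:approx}. We do not know whether $\rho(N)\to e^{-1/2}$ along the products of the first $k$ primes, for which we have proved only the upper bound.

\end{document}
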